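\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Lb}{\mathcal L}
\newcommand{\Sh}{\mathcal D}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\bf Actuator Dynamics Compensation for Abstract Linear Systems with Two Unbounded Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a plant driven through an actuator, where both are linear systems on Hilbert spaces. The plant has an admissible control operator, and the actuator is well-posed and exponentially stable. Feng, Wu and Guo stabilized such cascades by means of a Sylvester equation when one generator is bounded and the two spectra are disjoint. We remove both restrictions. The solution of the Sylvester equation, which need not exist, is replaced by an explicit integral over a finite horizon. We prove that if the cascade satisfies the finite cost condition, which is necessary, then for every sufficiently long horizon it is exponentially stabilized by a gain computed on the state space of the plant. The control energy tends to its infimum as the horizon grows. The gain may be unbounded, but it can be taken bounded if the plant semigroup is eventually differentiable. When one of the two semigroups is a group, we also prove that the Sylvester equation itself is uniquely solvable for every admissible coupling if and only if the $\varepsilon$-pseudospectra of the generators are disjoint for some $\varepsilon>0$. The results are applied to input delays and to a heat--heat cascade on a possibly unbounded domain.

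\medskip\noindent
{\bf Keywords:} Actuator dynamics, cascade system, exponential stabilization, Sylvester equation, well-posed linear system.
\end{abstract}

\section{Introduction}

When a control reaches a plant through an actuator with dynamics of its own, the feedback has to account for the state stored in the actuator. For input delays this is done by the predictor and reduction methods of \cite{MO,KP,Artstein}. Backstepping later gave compensators for finite-dimensional plants with transport, heat and wave actuators \cite{KS,K1,K2}. All these problems have the form
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x_1(t)=A_1x_1(t)+B_1y(t),\\[1mm]
\dot x_2(t)=A_2x_2(t)+B_2u(t),
\end{array}\right.
\end{equation}
where $x_1\in X_1$ is the plant state, $x_2\in X_2$ is the actuator state, $u$ is the control, and $y$ is the actuator output, typically $y=C_2x_2$.

Feng, Wu and Guo \cite{FWG} treated \eqref{sys} in Hilbert spaces, with $e^{A_2t}$ exponentially stable. They solve the Sylvester equation
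\begin{equation}\label{syl}
A_1S-SA_2=B_1C_2
\end{equation}
and show that $u=K(x_1+Sx_2)$ stabilizes \eqref{sys} exponentially if $K$ stabilizes $(A_1,SB_2)$. Their main results \cite[Theorems 5.1 and 5.2]{FWG} require that one of $A_1,A_2$ be bounded, that $\sigma(A_1)\cap\sigma(A_2)=\emptyset$, and that certain triples be regular. The case of two unbounded generators is posed as a problem in \cite[Remark 5.1]{FWG}.

Several special cases have been studied since. For a finite-dimensional plant and a regular actuator, Natarajan \cite{Nat} applies \eqref{syl} to the unstable part of the plant and obtains a necessary and sufficient condition for stabilizability. Feng \cite{Feng} allows an unbounded $A_1$ when the actuator is a pure delay, by a construction that uses $e^{-A_1t}$. The closest recent work is that of Davron, Lissy and Marx \cite{DLM}. They solve \eqref{syl} with unbounded coupling when $A_1$ is skew-adjoint, and obtain strong stability under further hypotheses, with a polynomial rate for a heat--wave system. Particular one-dimensional cascades are stabilized by spectral reduction in \cite{LPT1,LPT2}. Each of these results uses a special structure of the plant or of the actuator. For general unbounded operators, disjoint spectra do not make \eqref{syl} solvable. Counterexamples and sufficient conditions can be found in \cite{Phong,ARS,AM}.

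In this paper, $A_1$ is any generator, $B_1$ is admissible, and the actuator is any exponentially stable well-posed system. We use the feedback
\begin{equation}\label{law}
u=K\big(e^{A_1\tau}x_1+S_\tau x_2\big),\qquad
S_\tau=\int_0^\tau\chi_\tau(s)e^{A_1(\tau-s)}B_1C_2e^{A_2s}\,ds,
\end{equation}
where $\chi_\tau$ is an explicit cutoff. The gain $K$ is designed for a reduced system on $X_1$, formally $(A_1,S_\tau B_2)$. The results are the following.
\begin{itemize}
\item The main result is Theorem \ref{main}. Suppose that from each initial state of \eqref{sys} some $L^2$ control gives an $L^2$ state. Then \eqref{law} stabilizes \eqref{sys} exponentially for all large $\tau$, with $K$ the optimal gain of a specified quadratic problem on $X_1$. The control energy converges to its infimum as $\tau\to\infty$. No spectral condition and no regularity is assumed.
\item After a preliminary feedback on the actuator, the design applies to unstable well-posed actuators too, and it attains every decay rate that open-loop controls attain in the weighted $L^2$ sense (Corollary \ref{cor}).
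\item If one of $A_1,A_2$ generates a group, then \eqref{syl} is uniquely solvable for all admissible couplings exactly when the pseudospectra are separated (Theorem \ref{rosen}). In that case the original feedback $u=K(x_1+Sx_2)$ works for every stabilizing gain of the reduced system, and such a gain exists whenever \eqref{sys} is stabilizable (Theorem \ref{exact}). This contains both main theorems of \cite{FWG} and adds a converse.
\end{itemize}
Gains are understood as in linear quadratic theory: they may be unbounded, and they are defined on the domain of the closed-loop generator (Definition \ref{deffb}). That theory already gives some stabilizing feedback on $X_1\times X_2$ under the finite cost condition \cite{FLT,WR}. What is new in Theorem \ref{main} is that the design can always be reduced to $X_1$, with the actuator state entering only through $S_\tau$. The variable in \eqref{law} is a smoothed version of the prediction with zero future input used in \cite{MO,KP,Artstein}. Small-gain arguments for approximate predictors appear in \cite{Kar}, for nonlinear ODEs with input delay.

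Section \ref{s2} explains the idea for matrices. Section \ref{s3} collects the background, and Section \ref{s4} studies the exact and the truncated Sylvester equations. The compensators are constructed in Section \ref{s5}. Sections \ref{s6} and \ref{s7} contain the applications, and Section \ref{s8} the conclusions. The known facts that we need from linear quadratic theory are proved in the Appendix.

All spaces are nonzero complex Hilbert spaces, and inner products are linear in the first argument. Unless indicated otherwise, $L^2$ refers to the time interval $[0,\infty)$, and $\|f\|_\beta=\|e^{\beta t}f\|_{L^2}$. The Laplace transform of $f$ is $\hat f$, and $H^2$ is the Hardy space of $\{\re s>0\}$. The right shift by $t$, with zero on $[0,t)$, is denoted by $\Sh_t$, so that $\Sh_t^*f=f(t+\cdot)$. The letter $c$ stands for constants that do not depend on $\tau$.

\section{Finite-dimensional dynamics}\label{s2}

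This section is only motivation. Let all operators be matrices, let $A_2$ be Hurwitz, and let $y=C_2x_2$. If $\chi_\tau(0)=1$ and $\chi_\tau(\tau)=0$, integration by parts in \eqref{law} gives
\[
A_1S_\tau-S_\tau A_2=e^{A_1\tau}B_1C_2-R_\tau,\qquad
R_\tau=-\int_0^\tau\dot\chi_\tau(s)e^{A_1(\tau-s)}B_1C_2e^{A_2s}\,ds.
\]
Hence $z=e^{A_1\tau}x_1+S_\tau x_2$ satisfies
\begin{equation}\label{fd}
\dot z=A_1z+S_\tau B_2u+R_\tau x_2 .
\end{equation}
We let $\chi_\tau$ vary only within a fixed distance of $\tau$. Then $R_\tau$ involves $e^{A_1t}$ only for bounded $t$. It is therefore exponentially small in $\tau$, whatever the spectrum of $A_1$ is.

A gain $K$ that stabilizes $(A_1,S_\tau B_2)$ thus stabilizes the cascade, provided that $u$ is not too sensitive to the last term of \eqref{fd}. This is not automatic, because $K$ depends on $\tau$ and $S_\tau$ may grow exponentially. The main step is to find gains whose sensitivity is $O(\sqrt\tau)$. It rests on the observation that a control which is good for the cascade becomes, after a delay $\tau$, an almost good control for $(A_1,S_\tau B_2)$.

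In infinite dimensions there are two more difficulties. The product $S_\tau B_2$ has to be defined and shown to be admissible. Moreover, $e^{A_1\tau}$ need not be invertible, so the closed loop cannot be studied by a similarity transformation of $X_1\times X_2$.

\section{Preliminaries on abstract systems}\label{s3}

Let $A$ generate a $C_0$-semigroup on $X$, and let $\tilde A\in\Lb(X,[D(A^*)]')$ be its extension. An operator $B\in\Lb(U,[D(A^*)]')$ is \emph{admissible} if
$\Phi(t)u=\int_0^te^{\tilde A(t-s)}Bu(s)\,ds$
belongs to $X$ for all $t>0$ and $u\in L^2_{\rm loc}$. Equations $\dot x=Ax+Bu+d$, with $d\in L^2_{\rm loc}([0,\infty);X)$, are understood in the mild sense. Equivalently, $x$ is continuous in $X$, locally $H^1$ in $[D(A^*)]'$, and satisfies the equation there almost everywhere. When $d=0$ we call $(u,x)$ a \emph{trajectory} of $(A,B)$. An operator $C\in\Lb(D(A),Y)$ is \emph{admissible} if $x\mapsto Ce^{A\cdot}x$ extends to a continuous map $\Psi:X\to L^2_{\rm loc}$.

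We use the following standard facts \cite{TW,Staffans}.
\begin{itemize}
\item[(F1)] $B$ is admissible for $e^{At}$ if and only if $B^*$ is admissible for $e^{A^*t}$. An admissible $C$ remains admissible when a bounded operator is added to $A$. For $x\in D(A)$, the function $\Psi x$ is locally $H^1$, with derivative $\Psi Ax$.
\item[(F2)] Let $e^{At}$ be exponentially stable and $B,C$ admissible. Then $\sup_t\|\Phi(t)\|<\infty$ and $\Psi\in\Lb(X,L^2)$. The functions $(s-A)^{-1}$, $(s-\tilde A)^{-1}B$ and $C(s-A)^{-1}$ are bounded on $\re s>0$. A well-posed system with this semigroup has $L^2$ state and output for every initial state and every $L^2$ input.
\item[(F3)] If all orbits of a $C_0$-semigroup are in $L^2$, then it is exponentially stable (Datko's theorem).
\item[(F4)] If $\Psi\in\Lb(X,L^2)$ and $\Sh_t^*\Psi=\Psi e^{At}$ for all $t\ge0$, then $\Psi$ comes from an admissible $C$.
\end{itemize}

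\begin{definition}\label{deffb}
Let $B$ be admissible. The pair $(A,B)$ is \emph{optimizable}, or satisfies the \emph{finite cost condition}, if every $x_0\in X$ is the initial state of a trajectory $(u,x)\in L^2$.

A \emph{stabilizing feedback} for $(A,B)$ consists of the generator $A_K$ of an exponentially stable $C_0$-semigroup on $X$ and an operator $K\in\Lb(D(A_K),U)$, admissible for $e^{A_Kt}$, such that
\[
A_Kx=\tilde Ax+BKx,\qquad x\in D(A_K).
\]
We refer to it as $K$, write $\Psi_K$ for its output map, and put
\[
\gamma(K)=\sup_{\re s>0}\|K(s-A_K)^{-1}\|.
\]
\end{definition}

This notion covers bounded stabilizing gains and the stabilizing gains of \cite[Definition 3.1]{WC}, which are the two kinds used in \cite{FWG}. In the second case $K$ is the restriction of the $\Lambda$-extension to $D(A_K)$. For each $x_0$, the pair $(\Psi_Kx_0,e^{A_K\cdot}x_0)$ is an $L^2$ trajectory. Together with Lemma \ref{lq}, this shows that a stabilizing feedback exists if and only if $(A,B)$ is optimizable.

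\begin{lemma}[{\cite[Lemma 3.2]{FWG}, \cite[Theorem 2.4]{DLM}}]\label{tri}
Let $A$ and $A'$ generate $C_0$-semigroups on $X$ and $X'$. Let $B$ be admissible for $e^{At}$, with input maps $\Phi(t)$, and let $C\in\Lb(D(A'),U)$ be admissible for $e^{A't}$, with output map $\Psi$. Then the operator
\[
\begin{pmatrix}\tilde A&BC\\0&A'\end{pmatrix}
\quad\text{on}\quad\{(x,x')\in X\times D(A')\mid \tilde Ax+BCx'\in X\}
\]
generates the $C_0$-semigroup $(x,x')\mapsto(e^{At}x+\Phi(t)\Psi x',\,e^{A't}x')$.
\end{lemma}

\begin{assumption}\label{as1}
The operator $A_1$ generates a $C_0$-semigroup on $X_1$, and $B_1\in\Lb(U_1,[D(A_1^*)]')$ is admissible, with input maps $\Phi_1(t)$. The actuator is a well-posed linear system with input space $U_2$, state space $X_2$, output space $U_1$, generating triple $(A_2,B_2,C_2)$ and transfer function $G$. The output map of $C_2$ is denoted by $\Psi_2$.
\end{assumption}

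Thus $B_2$ and $C_2$ are admissible, and the output in \eqref{sys} is given by $\hat y=C_2(s-A_2)^{-1}x_2(0)+G\hat u$, where $G$ is bounded on some right half-plane. The setting of \cite{FWG} is that of a regular actuator without feedthrough, for which $y=C_{2\Lambda}x_2$.

Under Assumption \ref{as1}, system \eqref{sys} is a control system $\dot x=\A x+\B u$ on $\mathcal X=X_1\times X_2$ with an admissible $\B$ \cite[Theorem 2.4]{DLM}. Here $\A$ is the operator of Lemma \ref{tri} built from $A_1,B_1,C_2,A_2$. Taking Laplace transforms gives, for large real $\mu$,
\begin{equation}\label{resB}
(\mu-\tilde\A)^{-1}\B=\begin{pmatrix}(\mu-\tilde A_1)^{-1}B_1G(\mu)\\ (\mu-\tilde A_2)^{-1}B_2\end{pmatrix}.
\end{equation}

\section{Sylvester equations}\label{s4}

\begin{definition}
Let $\tau\ge0$ and $S,R\in\Lb(X_2,X_1)$. We say that $S$ solves the Sylvester equation with \emph{horizon} $\tau$ and \emph{remainder} $R$ if
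\begin{equation}\label{gsyl}
\tilde A_1Sx_2-SA_2x_2=e^{\tilde A_1\tau}B_1C_2x_2-Rx_2,\qquad x_2\in D(A_2).
\end{equation}
A solution of \eqref{syl} is a solution with $\tau=0$ and $R=0$, as in \cite{FWG}.
\end{definition}

Every solution of \eqref{gsyl} produces a reduced system on $X_1$.

\begin{lemma}\label{red}
Suppose that Assumption \ref{as1} and \eqref{gsyl} hold. For large real $\mu$, put
\begin{equation}\label{BS}
Px=e^{A_1\tau}x_1+Sx_2,\qquad
B_S=e^{\tilde A_1\tau}B_1G(\mu)+\big[(\mu-\tilde A_1)S-R\big](\mu-\tilde A_2)^{-1}B_2 .
\end{equation}
Then $B_S$ is independent of $\mu$ and admissible for $e^{A_1t}$. For every trajectory $(u,x)$ of $(\A,\B)$, the function $z=Px$ satisfies
\begin{equation}\label{zeq}
\dot z=A_1z+B_Su+Rx_2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\pi_2x=x_2$. For $x\in D(\A)$, equation \eqref{gsyl} gives
\[
P\A x=e^{\tilde A_1\tau}(\tilde A_1x_1+B_1C_2x_2)+SA_2x_2=\tilde A_1Px+R\pi_2x .
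\]
Consequently
\[
\tilde P=\big[(\mu-\tilde A_1)P-R\pi_2\big](\mu-\tilde\A)^{-1}\in\Lb\big([D(\A^*)]',[D(A_1^*)]'\big)
\]
coincides with $P$ on the dense subspace $\mathcal X$, and so does not depend on $\mu$. It satisfies $\tilde P\tilde\A=\tilde A_1P+R\pi_2$ on $\mathcal X$, and $\tilde P\B=B_S$ by \eqref{resB}. Applying $\tilde P$ to $\dot x=\tilde\A x+\B u$, we obtain \eqref{zeq} in $[D(A_1^*)]'$. Therefore
\[
\int_0^te^{\tilde A_1(t-s)}B_Su(s)\,ds=z(t)-e^{A_1t}z(0)-\int_0^te^{A_1(t-s)}Rx_2(s)\,ds\in X_1
\]
for every $u\in L^2_{\rm loc}$, which proves admissibility.
\end{proof}

If $B_2$ is bounded and $G(\mu)=C_2(\mu-A_2)^{-1}B_2$, then \eqref{gsyl} shows that $B_S=SB_2$. For $\tau=0$ and $R=0$, formula \eqref{BS} agrees with the definition of $SB_2$ in \cite[(4.9)]{FWG}.

Next we show that \eqref{gsyl} always has solutions with a small remainder. Fix $h\ge0$. This parameter serves only to obtain bounded gains, and otherwise one may take $h=0$. For $\tau\ge h+1$, let $\chi_\tau(s)=\min\{1,\max\{\tau-h-s,0\}\}$ and
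\begin{equation}\label{Stau}
S_\tau x_2=\Phi_1(\tau)(\chi_\tau\Psi_2x_2),\qquad
R_\tau=e^{A_1h}\Phi_1(1)\Psi_2e^{A_2(\tau-h-1)} .
\end{equation}
We write $P_\tau x=e^{A_1\tau}x_1+S_\tau x_2$. We also fix a number $a>0$ larger than the growth bound of $e^{A_1t}$.

\begin{lemma}\label{trunc}
In addition to Assumption \ref{as1}, suppose that $\|e^{A_2t}\|\le ce^{-\omega t}$ with $\omega>0$. Then $S_\tau$ solves \eqref{gsyl} with remainder $R_\tau$, and
\begin{equation}\label{sizes}
\|R_\tau\|\le ce^{-\omega\tau},\qquad \|P_\tau\|\le ce^{a\tau}.
\end{equation}
If $e^{A_1h}X_1\subset D(A_1)$, then $B_{S_\tau}\in\Lb(U_2,X_1)$.
\end{lemma}

\begin{proof}
For $v\in H^1(0,\tau;U_1)$, integration by parts against an element of $D((A_1^*)^2)$ gives
\begin{equation}\label{parts}
\tilde A_1\Phi_1(\tau)v=\Phi_1(\tau)\dot v+e^{\tilde A_1\tau}B_1v(0)-B_1v(\tau).
\end{equation}
Take $v=\chi_\tau\Psi_2x_2$ with $x_2\in D(A_2)$. Then $v(0)=C_2x_2$, $v(\tau)=0$, and by (F1),
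\[
\dot v=\chi_\tau\Psi_2A_2x_2-\mathbf 1_{(\tau-h-1,\tau-h)}\Psi_2x_2 .
\]
Thus $\Phi_1(\tau)\dot v=S_\tau A_2x_2-R_\tau x_2$, and \eqref{gsyl} follows. The first bound in \eqref{sizes} is immediate. By (F2), applied to $A_2$ and to $A_1-a$, we have $\Psi_2\in\Lb(X_2,L^2)$ and $\|\Phi_1(\tau)\|\le ce^{a\tau}$. This gives the second bound.

If $e^{A_1h}X_1\subset D(A_1)$, then $A_1e^{A_1h}$ is bounded by the closed graph theorem. Since
\[
S_\tau x_2=e^{A_1h}\Phi_1(\tau-h)(\chi_\tau\Psi_2x_2),\qquad
e^{\tilde A_1\tau}B_1=(\mu-A_1)e^{A_1\tau}(\mu-\tilde A_1)^{-1}B_1,
\]
every term of $B_{S_\tau}$ in \eqref{BS} is bounded with values in $X_1$.
\end{proof}

We now determine when the exact equation \eqref{syl} is solvable. Put $T_j(\lambda)=(\lambda-A_j)^{-1}$. Let $m_j(\lambda)=\|T_j(\lambda)\|^{-1}$ on $\rho(A_j)$ and $m_j=0$ on $\sigma(A_j)$. By the Neumann series, $m_j$ is Lipschitz continuous with constant $1$. The condition
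\begin{equation}\label{sep}
\delta:=\inf_{\lambda\in\Cx}\big[m_1(\lambda)+m_2(\lambda)\big]>0
\end{equation}
says that the pseudospectra $\{m_1<\varepsilon\}$ and $\{m_2<\varepsilon\}$ are disjoint for some $\varepsilon>0$.

For matrices, the number $\delta$ is due to Varah \cite{Varah}. Testing \eqref{syl} with rank-one operators is also a classical device \cite{DR,Varah}. For existence, we replace Rosenblum's contour integral \cite{Ros} by an area integral, as in Dyn'kin's functional calculus \cite{Dyn}.

\begin{theorem}\label{rosen}
Let $A_1$ and $A_2$ generate $C_0$-semigroups, at least one of which extends to a group. Then the following assertions are equivalent.

{\rm (i)} Condition \eqref{sep} holds.

{\rm (ii)} For every Hilbert space $U_1$ and all admissible $B_1$ and $C_2$, equation \eqref{syl} has a unique solution.

{\rm (iii)} For every $Y\in\Lb(X_2,X_1)$, there is a unique $S\in\Lb(X_2,X_1)$ with $\tilde A_1S-SA_2=Y$ on $D(A_2)$.
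\end{theorem}

\begin{proof}
We first prove that (i) implies (ii). Let $A_k$ generate a group. Then $m_k(\lambda)\to\infty$ uniformly as $|\re\lambda|\to\infty$, so
\[
\Omega=\{\delta/3\le m_k\le2\delta/3\}
\]
lies in a vertical strip. Fix a real $\mu$ to the right of this strip and of both growth bounds. Define
\[
\psi_k=\min\{1,\max\{3m_k/\delta-1,0\}\},\qquad \psi_{3-k}=1-\psi_k .
\]
These functions are bounded, Lipschitz, and locally constant outside $\Omega$. For $j=1,2$, both $\Omega$ and the support of $\psi_j$ lie in $\{m_j\ge\delta/3\}$.

For $\lambda\in\Omega$, put $\nu=\mu+i\operatorname{Im}\lambda$. Two uses of the resolvent identity give
\[
T_2(\lambda)=T_2(\nu)+(\nu-\lambda)T_2(\nu)\big[I+(\nu-\lambda)T_2(\lambda)\big]T_2(\nu).
\]
The quantities $|\nu-\lambda|$, $\|T_2(\lambda)\|$ and $\|C_2T_2(\nu)\|$ are bounded on $\Omega$. Hence
\[
\|C_2T_2(\lambda)x\|\le\|C_2T_2(\nu)x\|+c\|T_2(\nu)x\|,\qquad x\in X_2 .
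\]
By Plancherel's theorem and (F2) for $A_2-\mu$, the right side has $L^2$ norm at most $c\|x\|$ as a function of $\operatorname{Im}\lambda$. The same argument applies to $A_1^*$ and $B_1^*$. Writing $d^2\lambda$ for area measure, we get
\[
\int_\Omega\|C_2T_2(\lambda)x\|^2d^2\lambda\le c\|x\|^2,\qquad
\int_\Omega\|B_1^*T_1(\lambda)^*\phi\|^2d^2\lambda\le c\|\phi\|^2 .
\]
An operator $S\in\Lb(X_2,X_1)$ is therefore defined by
\begin{equation}\label{Sform}
\langle Sx,\phi\rangle=\frac1\pi\int_\Omega\bar\partial\psi_1(\lambda)\,
\big\langle C_2T_2(\lambda)x,\,B_1^*T_1(\lambda)^*\phi\big\rangle\,d^2\lambda .
\end{equation}

To verify \eqref{syl}, take $x\in D(A_2^3)$ and $\phi\in D((A_1^*)^3)$, and set
\[
f_1(\lambda)=\langle C_2x,B_1^*T_1(\lambda)^*(\mu-A_1^*)\phi\rangle,\qquad
f_2(\lambda)=\langle C_2T_2(\lambda)(\mu-A_2)x,B_1^*\phi\rangle .
\]
The function $f_j$ is holomorphic on $\rho(A_j)$, and $f_j(\mu)=\langle C_2x,B_1^*\phi\rangle$. With $x'=(\mu-A_2)^2x\in D(A_2)$, we have
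\[
C_2T_2(\lambda)(\mu-A_2)x=\lambda^{-1}C_2T_2(\mu)\big[x'+T_2(\lambda)A_2x'\big].
\]
This identity and its analogue for $\phi$ show that $f_j(\lambda)=O(|\lambda|^{-1})$ at infinity on the support of $\psi_j$.

For a compactly supported Lipschitz function $g$, the Cauchy--Pompeiu formula reads $g(\mu)=\pi^{-1}\int\bar\partial g(\lambda)(\mu-\lambda)^{-1}d^2\lambda$. Apply it to $g=\zeta(\cdot/n)\psi_jf_j$, where $\zeta$ is smooth, compactly supported, and equal to $1$ near $0$. The term in which $\zeta$ is differentiated has an integrand $O(n^{-3})$ on a set of area $O(n^2)$. The other integrand is supported in $\Omega$ and is $O((1+|\lambda|)^{-2})$. Letting $n\to\infty$, we find
\begin{equation}\label{CP}
\frac1\pi\int_\Omega\frac{\bar\partial\psi_j(\lambda)f_j(\lambda)}{\mu-\lambda}\,d^2\lambda
=\psi_j(\mu)\langle C_2x,B_1^*\phi\rangle,\qquad j=1,2 .
\end{equation}
On $\Omega$, the relations $T_2A_2x=\lambda T_2x-x$ and $T_1^*A_1^*\phi=\bar\lambda T_1^*\phi-\phi$ yield
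\begin{align*}
&\langle C_2T_2x,B_1^*T_1^*A_1^*\phi\rangle-\langle C_2T_2A_2x,B_1^*T_1^*\phi\rangle\\
&\qquad=\langle C_2x,B_1^*T_1^*\phi\rangle-\langle C_2T_2x,B_1^*\phi\rangle
=\frac{f_1-f_2}{\mu-\lambda}.
\end{align*}
Since $\psi_1+\psi_2=1$, it follows from \eqref{Sform} and \eqref{CP} that
\[
\langle Sx,A_1^*\phi\rangle-\langle SA_2x,\phi\rangle=\langle C_2x,B_1^*\phi\rangle .
\]
The vectors $x$ and $\phi$ range over cores of $A_2$ and $A_1^*$, so $S$ solves \eqref{syl}.

If $S_0$ is the difference of two solutions, then $T_1(\lambda)S_0=S_0T_2(\lambda)$ on $\rho(A_1)\cap\rho(A_2)$. By \eqref{sep}, the two sides together define an entire function bounded by $2\|S_0\|/\delta$. It tends to zero as $\lambda\to+\infty$. Liouville's theorem gives $S_0=0$, and (ii) is proved.

Assertion (iii) is the case $U_1=X_1$, $B_1=I$, $C_2=Y$ of (ii).

We finally prove that (iii) implies (i). By the closed graph theorem, $\|S\|\le\kappa\|Y\|$ for some $\kappa>0$. Fix $\lambda$. Let $p_j$ and $q_j$ be the infima of $\|(A_j-\lambda)x\|$ and $\|(A_j-\lambda)^*x\|$ over the unit vectors of the respective domains. Then $m_j=\min\{p_j,q_j\}$, and $p_j=q_j$ whenever $m_j>0$.

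For unit vectors $\phi\in D(A_1)$ and $x\in D(A_2^*)$, the operator $S=\langle\cdot,x\rangle\phi$ is the solution for
\[
Y=\langle\cdot,x\rangle(A_1-\lambda)\phi-\langle\cdot,(A_2-\lambda)^*x\rangle\phi .
\]
Hence $p_1+q_2\ge1/\kappa$. For unit vectors $\phi\in D(A_1^*)$ and $x\in D(A_2)$, let $S$ be the solution for $Y=\langle\cdot,x\rangle\phi$. Then
\[
1=\langle Yx,\phi\rangle=\langle Sx,(A_1-\lambda)^*\phi\rangle-\langle S(A_2-\lambda)x,\phi\rangle ,
\]
and hence $q_1+p_2\ge1/\kappa$. The two inequalities show that $m_1+m_2\ge1/\kappa$ wherever $m_1>0$ or $m_2>0$. So the continuous function $m_1+m_2$ takes its values in $\{0\}\cup[1/\kappa,\infty)$. It is not identically zero and $\Cx$ is connected, whence $\delta\ge1/\kappa$.
\end{proof}

\begin{remark}\label{rsep}
If $A_k$ is bounded, then $m_k(\lambda)\to\infty$ as $|\lambda|\to\infty$, and \eqref{sep} is just the condition $\sigma(A_1)\cap\sigma(A_2)=\emptyset$ of \cite{FWG}. Condition \eqref{sep} also holds if $A_1$ is skew-adjoint and $e^{A_2t}$ is exponentially stable, as in \cite{DLM}, and if $e^{A_1t}$ is a group and $e^{A_2t}$ is nilpotent, as in \cite{Feng}.

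For two unbounded generators, disjoint spectra are not enough. On $\ell^2$, take $A_2=\diag(-1+in)_{n\ge1}$, $A_1=A_2+\diag(1/n)$ and $B_1=C_2=I$. A solution would have diagonal entries $n$. The group hypothesis cannot be dropped either. For $A_2=\diag(-n)$, $A_1=A_2+1/2$ and the admissible operators $B_1=C_2=\diag(\sqrt n)$, we have $\delta=1/2$, but a solution would have diagonal entries $2n$.
\end{remark}

\section{Actuator dynamics compensation}\label{s5}

\begin{assumption}\label{as2}
Assumption \ref{as1} holds and $e^{A_2t}$ is exponentially stable.
\end{assumption}

We put $\gamma_2=\sup_{\re s>0}\|(s-\tilde A_2)^{-1}B_2\|$. Given a solution of \eqref{gsyl} and a stabilizing feedback $K$ for $(A_1,B_S)$, the law $u=KPx$ leads to the closed-loop operator
\begin{equation}\label{cl}
\mathscr Ax=\tilde\A x+\B KPx,\qquad
D(\mathscr A)=\{x\in\mathcal X\mid Px\in D(A_K),\ \tilde\A x+\B KPx\in\mathcal X\}.
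\end{equation}

\begin{lemma}\label{loop}
In addition to Assumption \ref{as2} and \eqref{gsyl}, suppose that $K$ is a stabilizing feedback for $(A_1,B_S)$ with
\begin{equation}\label{sg}
\ell:=\gamma(K)\,\gamma_2\,\|R\|<1 .
\end{equation}
Then $KP$ is a stabilizing feedback for $(\A,\B)$, with generator \eqref{cl}. The closed-loop control from $x_0=(x_{10},x_{20})$ satisfies
\begin{equation}\label{uest}
(1-\ell)\|u\|_{L^2}\le\|\Psi_KPx_0\|_{L^2}+\gamma(K)\|R\|\,\|e^{A_2\cdot}x_{20}\|_{L^2}.
\end{equation}
\end{lemma}

\begin{proof}
We first treat $z$ as an independent variable. On $\mathcal X\times X_1$, let
\[
\mathbb A(x,z)=(\tilde\A x+\B Kz,\ A_Kz+Rx_2),\qquad
D(\mathbb A)=\{(x,z)\mid z\in D(A_K),\ \tilde\A x+\B Kz\in\mathcal X\}.
\]
This is a bounded perturbation of an operator covered by Lemma \ref{tri}. So $\mathbb A$ generates a $C_0$-semigroup, and $(x,z)\mapsto Kz$ is admissible for it by (F1).

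Along a classical solution, $u=Kz$ is continuous and $(u,x)$ is a trajectory of $(\A,\B)$. The function $z$ solves \eqref{zeq} by Definition \ref{deffb}, and $Px$ solves it by Lemma \ref{red}. Thus
\[
z(t)-Px(t)=e^{A_1t}\big(z(0)-Px(0)\big).
\]
By density this holds for all orbits. The closed subspace $\mathcal G=\{(x,Px)\mid x\in\mathcal X\}$ is therefore invariant. The restricted semigroup is generated by $\mathbb A$ on $D(\mathbb A)\cap\mathcal G$. Under the isomorphism $x\mapsto(x,Px)$, this generator is $\mathscr A$. Hence $\mathscr A$ generates a $C_0$-semigroup on $\mathcal X$, for which $KP$ is admissible.

We next prove stability. For $x_0\in D(\mathscr A)$ and large $\re s$,
\[
\hat u=K(s-A_K)^{-1}(Px_0+R\hat x_2),\qquad
\hat x_2=(s-A_2)^{-1}x_{20}+(s-\tilde A_2)^{-1}B_2\hat u .
\]
With $L(s)=K(s-A_K)^{-1}R(s-\tilde A_2)^{-1}B_2$, this becomes
\[
(I-L(s))\hat u=K(s-A_K)^{-1}Px_0+K(s-A_K)^{-1}R(s-A_2)^{-1}x_{20}.
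\]
The right side is in $H^2$, and $\|L(s)\|\le\ell$ for $\re s>0$. The Paley--Wiener theorem gives \eqref{uest}, which extends to every $x_0\in\mathcal X$ by density.

By (F2), $x_2$ and $y$ are in $L^2$. So is $z=Px$, because $\dot z=A_Kz+Rx_2$. The plant equation gives
\[
x_1(t+\tau)=z(t)-Sx_2(t)+\Phi_1(\tau)\Sh_t^*y,\qquad t\ge0 .
\]
As a function of $t$, the last term has $L^2$ norm at most $\sqrt\tau\,\|\Phi_1(\tau)\|\,\|y\|_{L^2}$. Hence $x_1\in L^2$, and (F3) completes the proof.
\end{proof}

The exact design follows at once.

\begin{theorem}\label{exact}
In addition to Assumption \ref{as2}, suppose that \eqref{syl} has a solution $S$. This is the case if one of $A_1,A_2$ generates a group and \eqref{sep} holds. Then $B_S$ is admissible, and for every stabilizing feedback $K$ of $(A_1,B_S)$, the law $u=K(x_1+Sx_2)$ is a stabilizing feedback for \eqref{sys}. Such a $K$ exists if and only if \eqref{sys} is optimizable.
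\end{theorem}

\begin{proof}
Apply Theorem \ref{rosen}, and Lemmas \ref{red} and \ref{loop} with $\tau=0$ and $R=0$. It remains to find $K$ when \eqref{sys} is optimizable. If $(u,x)$ is an $L^2$ trajectory from $(z_0,0)$, then $(u,Px)$ is an $L^2$ trajectory of $(A_1,B_S)$ from $z_0$. So $(A_1,B_S)$ is optimizable, and Lemma \ref{lq} applies.
\end{proof}

\begin{remark}
The relation $\tilde\A x+\B u\in\mathcal X$ means that $x-(\mu-\tilde\A)^{-1}\B u\in D(\A)$. For a regular actuator without feedthrough, \eqref{resB} turns this into $\tilde A_2x_2+B_2u\in X_2$ and $\tilde A_1x_1+B_1C_{2\Lambda}x_2\in X_1$. Under the hypotheses of \cite{FWG}, the operator \eqref{cl} is thus their closed-loop operator. In view of Remark \ref{rsep}, Theorem \ref{exact} contains \cite[Theorems 5.1 and 5.2]{FWG}.
\end{remark}

We turn to the general case, with $S_\tau$ and $R_\tau$ given by \eqref{Stau}. The next lemma shows that the reduced systems can be controlled with an effort that does not grow with $\tau$.

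\begin{lemma}\label{key}
In addition to Assumption \ref{as2}, suppose that \eqref{sys} is optimizable. Then there are $\tau_0$ and $c$ with the following property. Let $\tau\ge\tau_0$, $\beta=1/\tau$, $z_0\in X_1$, and let $d$ be an $X_1$-valued function with $\|d\|_\beta<\infty$. There is a control $u$ for which the solution of
\begin{equation}\label{dist}
\dot z=A_1z+B_{S_\tau}u+d,\qquad z(0)=z_0,
\end{equation}
satisfies
\begin{equation}\label{keyest}
\|u\|_\beta+e^{-a\tau}\|z\|_\beta\le c\big(\|z_0\|+\|d\|_\beta\big).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lq}, the pair $(\A,\B)$ has a stabilizing feedback $F$, with generator $\A_F$. Choose $\beta_0>0$ such that $\A_F+\beta_0$ still generates an exponentially stable semigroup, and let $\tau\ge1/\beta_0$. For an $X_1$-valued function $f$ with $\|f\|_\beta<\infty$, define $x$ and $v$ by
\[
\hat x(s)=(s-\A_F)^{-1}\big(z_0+\hat f(s),\,0\big),\qquad \hat v(s)=F\hat x(s).
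\]
They depend linearly on $(z_0,f)$. By (F2) for $\A_F+\beta_0$ and the Paley--Wiener theorem,
\begin{equation}\label{M}
\|x\|_\beta+\|v\|_\beta\le M\big(\|z_0\|+\|f\|_\beta\big),
\end{equation}
with $M$ independent of $\beta\in(0,\beta_0]$.

Let $p$ solve $\dot p=A_1p+f$ with $p(0)=z_0$. Since $(s-\tilde\A)\hat x=\B\hat v+(z_0+\hat f,0)$, the function $x-(p,0)$ is the state of \eqref{sys} with input $v$ and zero initial value. By Lemma \ref{red}, $q=P_\tau x-e^{A_1\tau}p$ satisfies
\[
\dot q=A_1q+B_{S_\tau}v+R_\tau x_2,\qquad q(0)=0 .
\]
We delay this solution by $\tau$ and add $p$. That is, we put $u=\Sh_\tau v$ and $z=p+\Sh_\tau q$. Then $z(0)=z_0$ and
\[
\dot z=A_1z+B_{S_\tau}u+f+\Sh_\tau R_\tau x_2 .
\]
This is \eqref{dist} provided that
\begin{equation}\label{fix}
f=d-\Sh_\tau R_\tau x_2 .
\end{equation}

The shift $\Sh_\tau$ multiplies $\|\cdot\|_\beta$ by $e^{\beta\tau}=e$. By \eqref{sizes}, we have $eM\|R_\tau\|\le1/2$ for large $\tau$. By \eqref{M}, the right side of \eqref{fix} is then a contraction in $f$. Its fixed point satisfies $\|f\|_\beta\le\|z_0\|+2\|d\|_\beta$. The bound on $u$ now follows from \eqref{M}. Finally,
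\[
z(t)=(\Sh_\tau P_\tau x)(t)+\mathbf 1_{[0,\tau)}(t)e^{A_1t}z_0+\int_{\max\{t-\tau,0\}}^te^{A_1(t-s)}f(s)\,ds .
\]
The function $e^{\beta t}\|e^{A_1t}\|$ has $L^1(0,\tau)$ and $L^2(0,\tau)$ norms at most $ce^{a\tau}$. Young's inequality, \eqref{sizes} and \eqref{M} give the bound on $z$.
\end{proof}

The feedback $F$ is used only in proofs. For the design we use the following problem on $X_1$:
\begin{equation}\label{J}
\text{minimize}\quad J_\tau=\int_0^\infty e^{2t/\tau}\Big(\|u(t)\|^2+e^{-2\tau^2}\|z(t)\|^2\Big)dt
\quad\text{subject to}\quad \dot z=A_1z+B_{S_\tau}u .
\end{equation}
Suppose that $J_\tau$ can be made finite from every initial state. Then Lemma \ref{lq}, applied to $(A_1+1/\tau,B_{S_\tau})$, shows that the minimizers come from a stabilizing feedback for $(A_1,B_{S_\tau})$. We denote it by $K_\tau$.

\begin{theorem}\label{main}
Under Assumption \ref{as2}, and for any fixed $h\ge0$, the following assertions are equivalent.

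{\rm (i)} System \eqref{sys} is optimizable.

{\rm (ii)} For some $\tau\ge h+1$, the pair $(A_1,B_{S_\tau})$ has a stabilizing feedback $K$ with $\gamma(K)\gamma_2\|R_\tau\|<1$.

{\rm (iii)} For all large $\tau$, the cost \eqref{J} can be made finite from every initial state, and $\gamma(K_\tau)\le c\sqrt\tau$.

\noindent When they hold, we have the following conclusions.

{\rm (a)} For every pair $(\tau,K)$ as in {\rm (ii)}, and in particular for $K=K_\tau$ and all large $\tau$, the law
\[
u=K\big(e^{A_1\tau}x_1+S_\tau x_2\big)
\]
is a stabilizing feedback for \eqref{sys}. The closed-loop operator \eqref{cl} generates an exponentially stable $C_0$-semigroup on $X_1\times X_2$.

{\rm (b)} Let $u_\tau$ be the control produced by this law, with $K=K_\tau$, from a given $x_0\in\mathcal X$. Then
\[
\lim_{\tau\to\infty}\|u_\tau\|_{L^2}=\inf\big\{\|u\|_{L^2}\ \big|\ (u,x)\in L^2\text{ is a trajectory of \eqref{sys} with }x(0)=x_0\big\}.
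\]

{\rm (c)} Suppose that $e^{A_1h}X_1\subset D(A_1)$, or that $B_2$ is bounded and $G(s)=C_2(s-A_2)^{-1}B_2$. Then $B_{S_\tau}$, $K_\tau$ and the feedback $K_\tau P_\tau$ are bounded operators.
\end{theorem}

\begin{proof}
By \eqref{sizes}, (iii) implies that $\gamma(K_\tau)\|R_\tau\|\to0$, and hence (ii). By Lemmas \ref{trunc} and \ref{loop}, every pair as in (ii) yields a stabilizing feedback for \eqref{sys}. So (ii) implies (i).

Assume (i), and let $\tau\ge\max\{\tau_0,a\}$, so that $e^{-\tau^2}\le e^{-a\tau}$. Lemma \ref{key} with $d=0$ shows that the minimum of $J_\tau$ from $z_0$ is at most $c\|z_0\|^2$. In particular $\|\Psi_{K_\tau}z_0\|_{1/\tau}\le c\|z_0\|$. For $\re s>0$, the Cauchy--Schwarz inequality gives
\[
\|K_\tau(s-A_{K_\tau})^{-1}z_0\|\le\int_0^\infty\|(\Psi_{K_\tau}z_0)(t)\|\,dt
\le\sqrt{\tau/2}\;\|\Psi_{K_\tau}z_0\|_{1/\tau}\le c\sqrt\tau\,\|z_0\| .
\]
This is (iii). The equivalence and (a) are proved.

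We next prove (b). Denote the infimum by $E$. By (a), $\|u_\tau\|_{L^2}\ge E$ for large $\tau$. Let $j_\tau^2$ be the minimum of $J_\tau$ from $P_\tau x_0$. Since $\gamma(K_\tau)\|R_\tau\|\to0$, estimate \eqref{uest} gives
\[
\limsup_{\tau\to\infty}\|u_\tau\|_{L^2}\le\limsup_{\tau\to\infty}j_\tau .
\]
Take $F$ and $\beta_0$ from the proof of Lemma \ref{key}, and let $\varepsilon>0$. Choose an $L^2$ trajectory from $x_0$ whose control has norm less than $E+\varepsilon$. Its state is arbitrarily small at suitable times. Switching to the feedback $F$ at such a time, we obtain a trajectory $(u^*,x^*)$ from $x_0$ with
\[
\|u^*\|_{L^2}\le E+2\varepsilon,\qquad \|u^*\|_{\beta_0}+\|x^*\|_{\beta_0}<\infty .
\]
Let $(u,z)$ be given by Lemma \ref{key} for $z_0=0$ and $d=-R_\tau x_2^*$. By Lemma \ref{red}, the pair $(u^*+u,\,P_\tau x^*+z)$ is a trajectory of $(A_1,B_{S_\tau})$ from $P_\tau x_0$. Therefore, by \eqref{sizes} and \eqref{keyest},
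\[
j_\tau\le\|u^*\|_{1/\tau}+c\big(e^{a\tau-\tau^2}+\|R_\tau\|\big)\|x^*\|_{\beta_0}.
\]
The right side tends to $\|u^*\|_{L^2}$ by dominated convergence. As $\varepsilon$ is arbitrary, (b) follows.

In either case of (c), $B_{S_\tau}$ is bounded, by Lemma \ref{trunc} or by the observation after Lemma \ref{red}. Then $K_\tau$ is bounded by Lemma \ref{lq}.
\end{proof}

The stability of the actuator can also be dispensed with, and no decay rate is lost.

\begin{corollary}\label{cor}
Suppose only that Assumption \ref{as1} holds. Let $\alpha\ge0$, and suppose that from every initial state \eqref{sys} has a trajectory with $\|u\|_\alpha+\|x\|_\alpha<\infty$. Replace $A_j$ by $A_j+\alpha$, apply the preliminary feedback of Lemma \ref{pre} to the actuator, and design its new input by Theorem \ref{main}. For all large $\tau$, this yields a stabilizing feedback for \eqref{sys} whose closed-loop semigroup has growth bound less than $-\alpha$.
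\end{corollary}

\begin{proof}
Multiplying all signals by $e^{\alpha t}$ replaces $A_j$ by $A_j+\alpha$ and preserves Assumption \ref{as1}. So we may assume that $\alpha=0$. The pair $(A_2,B_2)$ is optimizable, because \eqref{sys} is. Lemma \ref{pre} gives an exponentially stable well-posed system with input $v$, state $x_2$ and output $u$. Let $y$ be the output of the original actuator for $x_2(0)$ and $u$. The map $(x_2(0),v)\mapsto(x_2,y)$ inherits continuity, causality and the composition property \eqref{comp}. It is thus an actuator satisfying Assumption \ref{as2}.

By Lemma \ref{pre}, the $L^2$ trajectories $(v,x)$ of the new cascade correspond to the $L^2$ trajectories $(u,x)$ of \eqref{sys}. So the new cascade is optimizable, and Theorem \ref{main} provides a stabilizing feedback for $v$. The resulting pairs $(u,x)$ depend boundedly on $x(0)$. By \eqref{comp}, they satisfy the hypothesis of Lemma \ref{rep}, which gives the conclusion.
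\end{proof}

The design thus consists of the following steps.
\begin{itemize}
\item Stabilize the actuator, if necessary.
\item Choose $\tau$ and form $S_\tau$, $R_\tau$ and $B_{S_\tau}$ from \eqref{Stau} and \eqref{BS}.
\item Compute $K_\tau$ from \eqref{J}, and increase $\tau$ if it does not exist or if \eqref{sg} fails.
\item Apply \eqref{law}.
\end{itemize}
The third step ends, as $\tau\to\infty$, exactly when the cascade is optimizable.

\begin{remark}
For a given stable actuator, the remainder cannot in general be avoided, even if $e^{A_1\tau}$ is replaced by another operator $Q\ne0$ commuting with $A_1$, such as a spectral projection. Let $A_1$ be the unilateral shift on $\ell^2$, let $A_2=A_1^*-3/2$, and let $B_1=B_2=C_2=I$. Then $e^{A_2t}$ is exponentially stable. The cascade is stabilizable, because $(x_1,\dot x_1)$ are coordinates on $\mathcal X$ and $u$ assigns $\ddot x_1$ freely.

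Every bounded $Q$ commuting with $A_1$ equals $q(A_1)$ for a bounded holomorphic function $q$ on the unit disc. Put $k_r=(r^n)_{n\ge0}$. For $-1<\lambda<-1/2$, we have $A_2k_{\lambda+3/2}=\lambda k_{\lambda+3/2}$ and $A_1^*k_\lambda=\lambda k_\lambda$. If $A_1S-SA_2=Q$, then
\[
0=\langle Qk_{\lambda+3/2},k_\lambda\rangle=\frac{q(\lambda)}{1-\lambda(\lambda+3/2)}
\]
on this interval, and so $Q=0$.
\end{remark}

\section{Abstract plants with input delay}\label{s6}

Consider $\dot x_1(t)=A_1x_1(t)+B_1u(t-\tau)$, where $A_1$ is any generator, $B_1$ is admissible and $\tau>0$. The actuator is
\[
w_t+w_\xi=0\quad(0<\xi<\tau),\qquad w(0,t)=u(t),\qquad y(t)=w(\tau,t),
\]
on $X_2=L^2(0,\tau;U_1)$. Here $e^{A_2\tau}=0$, so no cutoff is needed. Indeed, \eqref{parts} with $v=\Psi_2w$, $w\in D(A_2)$, shows that
\[
Sw=\Phi_1(\tau)\Psi_2w=\int_0^\tau e^{\tilde A_1\xi}B_1w(\xi)\,d\xi
\]
solves \eqref{gsyl} with $R=0$. Since $G(\mu)=e^{-\mu\tau}$ and $(\mu-\tilde A_2)^{-1}B_2u=e^{-\mu\xi}u$, formula \eqref{BS} gives
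\[
B_S=e^{(\tilde A_1-\mu)\tau}B_1+(\mu-\tilde A_1)\int_0^\tau e^{(\tilde A_1-\mu)\xi}B_1\,d\xi=B_1 .
\]
By Lemma \ref{loop}, every stabilizing feedback $K$ of the undelayed plant gives the stabilizing feedback
\[
u(t)=K\Big(e^{A_1\tau}x_1(t)+\int_0^\tau e^{\tilde A_1\xi}B_1w(\xi,t)\,d\xi\Big).
\]
This is the classical predictor of \cite{MO,KP,Artstein}. In contrast with the derivation in \cite{Feng}, the operator $e^{-A_1t}$ is not used.

\section{Heat equation with heat dynamics}\label{s7}

Let $\mathcal O\subset\R^n$ be open, possibly unbounded, and let $\mathcal O_0\subset\mathcal O$ be a measurable set of positive measure. Let $b\in L^\infty(\mathcal O)^n$ and $b_0\in L^\infty(\mathcal O)$. At each point $r\in\mathcal O_0$, the control acts through a conducting layer $0<\xi<1$:
\begin{equation}\label{heat}
\left\{\begin{array}{l}
w_t=\Delta w+b\cdot\nabla w+b_0w+\mathbf 1_{\mathcal O_0}(r)\,\theta(r,1,t)\ \text{ in }\mathcal O,\qquad w|_{\partial\mathcal O}=0,\\[1mm]
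\theta_t=\theta_{\xi\xi}-\theta\ \text{ in }\mathcal O_0\times(0,1),\\[1mm]
-\theta_\xi(r,0,t)=u(r,t),\qquad\theta_\xi(r,1,t)=0 .
\end{array}\right.
\end{equation}
We take $X_1=L^2(\mathcal O)$, $U_1=U_2=L^2(\mathcal O_0)$ and $X_2=L^2(0,1;U_1)$. The operator $A_1$, defined by its form on $H_0^1(\mathcal O)$, generates an analytic semigroup. The operator $B_1$ is extension by zero, and it is bounded.

The operator $A_2\le-1$ is self-adjoint. The traces at $\xi=0$ and $\xi=1$ are bounded on $D((-A_2)^{1/2})$, so $B_2$ and $C_2$ are admissible. The transfer function is
\[
G(s)=g(s)I,\qquad g(s)=\frac1{\sqrt{s+1}\,\sinh\sqrt{s+1}},
\]
which is bounded on $\re s>0$. Thus Assumption \ref{as2} holds. We take $h=1$.

\begin{theorem}
System \eqref{heat} is optimizable if and only if the directly actuated plant $(A_1,B_1)$ is. In this case, for all large $\tau$, the feedback $u=K_\tau(e^{A_1\tau}w+S_\tau\theta)$ is bounded and stabilizes \eqref{heat} exponentially in $X_1\times X_2$.
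\end{theorem}

\begin{proof}
Necessity holds because $u\in L^2$ implies $y\in L^2$.

Conversely, let $(A_1,B_1)$ be optimizable. By Lemma \ref{lq}, there is a bounded $K_0$ such that $A_0=A_1+B_1K_0$ generates an exponentially stable semigroup. This semigroup is analytic, so $\|(s-A_0)^{-1}\|\le c/(1+|s|)$ for $\re s>0$.

Let $\eta(s)=\exp(-\varepsilon(s+1)^{3/4})$ with $\varepsilon>0$. On $\re s>0$ we have $\re(s+1)^{3/4}\ge\cos(3\pi/8)|s+1|^{3/4}$. Hence $\eta/g$ is bounded there, and $|\eta-1|\le\min\{2,\varepsilon|s+1|^{3/4}\}$. For small $\varepsilon$, the function
\[
L_0(s)=(\eta(s)-1)K_0(s-A_0)^{-1}B_1
\]
therefore has norm at most $1/2$ on this half-plane. Given an initial state $(w_0,\theta_0)$, put $y_0=\Psi_2\theta_0$ and define three $H^2$ functions by
\begin{gather*}
\hat f=(I-L_0)^{-1}\big[\hat y_0+(\eta-1)K_0(s-A_0)^{-1}w_0\big],\\
\hat w=(s-A_0)^{-1}(w_0+B_1\hat f),\qquad \hat u=\frac\eta gK_0\hat w .
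\end{gather*}
Then $\hat f=\hat y_0+(\eta-1)K_0\hat w$, and so
\[
(s-A_1)\hat w=w_0+B_1(K_0\hat w+\hat f)=w_0+B_1(\hat y_0+g\hat u).
\]
Thus $w\in L^2$ is the plant state of \eqref{heat} for the control $u\in L^2$. Also $\theta\in L^2$, by (F2). Hence \eqref{heat} is optimizable, and parts (a) and (c) of Theorem \ref{main} finish the proof.
\end{proof}

For example, let $\mathcal O=\R^n$ and $b=0$, let $b_0>0$ be constant, and let $\mathcal O_0$ be a nonempty $\mathbb Z^n$-periodic open set. The plant is null controllable \cite{EV}, hence optimizable. Its spectrum is $(-\infty,b_0]$. This set contains all of $\sigma(A_2)$, and its unstable part is neither finite nor isolated. Both generators are unbounded and neither generates a group. The hypotheses of the stabilization results in \cite{FWG,Nat,Feng,DLM} are not met here.

\section{Conclusions}\label{s8}

For a plant with an admissible control operator and an exponentially stable well-posed actuator, compensation can be reduced to a design problem on the plant space whenever the cascade is optimizable. If one semigroup is a group and the pseudospectra are separated, the exact Sylvester design of \cite{FWG} remains valid. In general that equation has no solution, and the finite-horizon operator $S_\tau$ takes its place. The price is the inequality \eqref{sg}, which the gain $K_\tau$ satisfies for all large $\tau$. Outside the cases of Theorem \ref{main}(c), the gains are obtained in the sense of Definition \ref{deffb}, and we do not assert that they are bounded or regular.

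\section{Appendix}

The results of this appendix are known. Lemma \ref{lq} goes back to \cite{FLT}; see also \cite{WR}. Lemma \ref{pre} is the part that we need of Mikkola's theorem \cite{Mik} on well-posed state feedback. Throughout, $A$ generates a $C_0$-semigroup on $X$, and $B$ is admissible with input space $U$.

\begin{lemma}\label{rep}
Let $\mathcal Q\in\Lb(X,L^2([0,\infty);U\times X))$. Suppose that each $\mathcal Qx_0=(u,x)$ is a trajectory of $(A,B)$ from $x_0$, and that $\Sh_t^*\mathcal Qx_0=\mathcal Qx(t)$ for $t\ge0$. Then there is a stabilizing feedback $K$ with $\mathcal Qx_0=(\Psi_Kx_0,e^{A_K\cdot}x_0)$.
\end{lemma}

\begin{proof}
The maps $x_0\mapsto x(t)$ are bounded by admissibility, and they form a $C_0$-semigroup $e^{A_Kt}$. It is exponentially stable by (F3). The admissible operator $K$ is given by (F4). For $x_0\in D(A_K)$ the control is continuous, and differentiation at $t=0$ gives $A_Kx_0=\tilde Ax_0+BKx_0$.
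\end{proof}

\begin{lemma}\label{lq}
Let $(A,B)$ be optimizable and $\varepsilon>0$. From each initial state there is a unique trajectory minimizing $\|u\|_{L^2}^2+\varepsilon^2\|x\|_{L^2}^2$, and these trajectories come from a stabilizing feedback $K$. If $B$ is bounded, then $K$ extends to a bounded operator and $A_K=A+BK$.
\end{lemma}

\begin{proof}
Use the cost as the squared norm of $L^2([0,\infty);U\times X)$. The $L^2$ trajectories from $0$ form a closed subspace $\mathcal T$, which is invariant under $\Sh_t$. Those from $x_0$ form a coset of $\mathcal T$. The minimizer $\mathcal Qx_0$ is the unique element of this coset orthogonal to $\mathcal T$. The map $\mathcal Q$ is linear and has closed graph, so it is bounded. The shifted pair $\Sh_t^*\mathcal Qx_0$ is a trajectory from $x(t)$ orthogonal to $\mathcal T$, and hence equals $\mathcal Qx(t)$. Lemma \ref{rep} applies.

For bounded $B$, the optimal control is $u=-B^*\Pi x$, where $\Pi\in\Lb(X)$ is the optimal cost operator \cite[Theorem 6.2.4]{CZ}. This gives the last assertion.
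\end{proof}

The following system is the abstract form of the preliminary loop $u=Kx+v$.

\begin{lemma}\label{pre}
Let $(A,B)$ be optimizable. There are a Hilbert space $V$ and an exponentially stable well-posed system with input $v\in V$, state $x\in X$ and output $u\in U$, with the following property. As $v$ ranges over $L^2$, the pair $(u,x)$ ranges over all $L^2$ trajectories of $(A,B)$ from the given initial state.
\end{lemma}

\begin{proof}
Take $\mathcal T$ and $\mathcal Q$ from the preceding proof, with $\varepsilon=1$. On $\mathcal T$, the shifts $\Sh_t$ form a $C_0$-semigroup of isometries whose ranges have trivial intersection. Such a semigroup is unitarily equivalent to a right shift semigroup \cite[Section III.9]{NF}. So there are $V$ and a unitary operator $\Theta:L^2([0,\infty);V)\to\mathcal T$ with $\Theta\Sh_t=\Sh_t\Theta$.

Define $(u,x)=\mathcal Qx_0+\Theta v$. This is bounded and causal, and it parametrizes the $L^2$ trajectories from $x_0$. Write $v=v_0+\Sh_t\Sh_t^*v$, with $v_0$ supported in $[0,t]$. Both $\mathcal Qx_0$ and $\Theta v_0$ are orthogonal to $\Sh_t\mathcal T$. Hence $\Sh_t^*(\mathcal Qx_0+\Theta v_0)$ is a trajectory from $x(t)$ orthogonal to $\mathcal T$, and
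\begin{equation}\label{comp}
\Sh_t^*(u,x)=\mathcal Qx(t)+\Theta\Sh_t^*v .
\end{equation}
This is the composition property that defines a well-posed linear system. Its semigroup is the exponentially stable semigroup $e^{A_Kt}$ of Lemma \ref{lq}.
\end{proof}

\end{document}
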